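# Coding the Miss Responses Breaks the Square-Root Barrier of Edge Caching With Overhearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge caching model of Quan, Eryilmaz and Shroff, $M$ users with ON-OFF demands refill their caches by overhearing each other's misses. The hit ratio then comes within $O(M^{-1/2})$ of an ideal bound that assumes free prefetching. We ask what is gained if the packet that answers a miss may be coded, with no change in its size or timing. We assume homogeneous users, an average capacity constraint, free control information, and caches for which the ideal hit ratio is below one. Except in a degenerate case, every uncoded policy has a gap of $\Omega(M^{-1/2})$, whereas the optimal coded gap for a fixed catalog is $\Theta(M^{-1})$. When the catalog and the caches grow first, the gap depends on the popularity profile at the caching threshold. It is $\Theta(M^{-1})$ at a jump, $\Theta(M^{-2})$ at a point of nonzero slope, and exponentially small where the profile is locally constant. In the last case we obtain the exact limiting hit ratio for every sufficiently large $M$. Our policies store whole items and send XORs, and our converses cover arbitrary zero-error codes.

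**Index Terms:** edge caching, demand dynamics, overhearing, coded caching

## I. Introduction

A user who has just requested an item is unlikely to request it again soon. Quan, Eryilmaz and Shroff [1] describe this behavior by ON-OFF processes. They propose to evict an item after each request and to recover it later from the broadcast caused by another user's miss. For $M$ caches, they show that this comes within $O(M^{-1/2})$ of the hit ratio $h^{\rm upper}$ of a cache that can fetch anything at any time. In this paper, we study how much more the same broadcasts can do.

### A. Challenge: Cached Items Are Rarely Broadcast

Event-driven overhearing supplies the wrong items. Popular items must be reloaded constantly, yet they are broadcast only when caching fails. Unpopular items are broadcast all the time, and nobody wants to store them. No choice of timers removes this mismatch. Even with central coordination, it costs order $M^{-1/2}$ in hit ratio (Lemma 1).

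### B. Solution: Relaying Through Coded Responses

Suppose that a user misses item $A$ while holding item $B$. The packet $A\oplus B$ serves this user just as well as $A$ does, and it gives $B$ to every user who holds $A$. A popular item can thus pass from cache to cache without ever being missed. We call $A$ a *key*.

Two costs remain. Somebody must retain $B$ while all users are OFF for it. Also, a key must be held by some users and missed by others, which distorts the ideal placement. We quantify both costs, always assuming $h^{\rm upper}<1$.

- For a fixed catalog in which the cached items do not all have the same ON-period request rate, we prove that the optimal gap to $h^{\rm upper}$ is $\Theta(1/M)$ (see Section III).
- We prove a closed-form bound on the hit ratio that strengthens $h^{\rm upper}$ and covers arbitrary coded caches and packets (see Section IV-A).
- In the large-catalog limit, we show that this bound is attained exactly for all large $M$ if the popularity profile is constant near the caching threshold. For a slope or a jump at the threshold, we prove matching bounds of order $M^{-2}$ and $M^{-1}$, respectively (see Sections IV-B and IV-C).

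### C. Related Works

The closest work is [1], from which we take the demand model, the capacity constraint and the benchmark. That benchmark is a form of the hazard-rate bound studied in [2], [3], which does not charge for prefetching.

Coding against receiver side information goes back to index coding [4], and overheard packets serve as side information in [5]. Our multi-user XORs are those of coded caching [6], in the device-to-device form of [7], where one user holds all the summands.

Online coded caching [8] updates caches only through the shared link, and our definition of a coded policy follows it. There, requests are simultaneous and uniform over a slowly changing set, and the optimal load is found up to constants. Asynchronous coded caching [9], [10] obtains its gains by letting requests wait. Coded joint pushing and caching [11] schedules transmissions using information about request times. In our setting no request waits and nothing is pushed, so every prefetch must travel inside the response to a miss.

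## II. Model Description

### A. Individual Demand Dynamics

There are $M\ge2$ users, each with its own cache, and $N$ items. After a user requests item $i$, it is OFF for that item for a time $s_i\in(0,\infty)$. It then *wakes up* and stays ON until its next request, which occurs at rate $\beta_i>0$. These $MN$ renewal processes are independent and stationary, and $\beta_1\ge\dots\ge\beta_N$.

A user is ON for item $i$ with probability
$$a_i=\frac1{1+\beta_is_i}.$$
Its requests and its wake-ups for that item both occur at rate $a_i\beta_i$. Let $\nu=\sum_ia_i\beta_i$.

### B. Coded Caching and Overhearing Policies

The items $W_1,\dots,W_N$ are independent uniform bit strings of equal length, independent of the requests. Lengths and entropies are measured in items. Cache $m$ starts empty and stores a string $Z_m(t)$. A *coded policy* obeys the following rules.

1. A request by user $m$ for item $i$ is a hit if $W_i$ is a function of $Z_m(t^-)$. Nothing is sent.
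2. Otherwise the request is a miss. The base station immediately broadcasts one packet $X$ of unit length, computed from the items, such that $W_i$ is a function of $(X,Z_m(t^-))$.
3. A cache may replace its content by a function of that content and of the packet being broadcast, if any. It does so finitely often in any bounded interval.

The update times, functions and string lengths may depend on all past requests and on shared random numbers. This control information is known to everyone and is free.

A policy is *plain* if caches store whole items and every packet is the requested item. The event-driven policies of [1] are plain.

### C. Hit Ratio Maximization

As in [1], the capacity $b$ constrains the average occupancy:
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|Z_m(t)|\,dt\le b,\qquad 1\le m\le M.$$
Let $\lambda=\limsup_T T^{-1}\mathbb E[\text{number of misses in }[0,T]]$. The hit ratio is $1-\lambda/(M\nu)$. We write $h^{\rm cod}$ and $h^{\rm pl}$ for its suprema over coded and plain policies.

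We assume $0<b<\sum_ia_i$ and define $K$ by $\sum_{i\le K}a_i\le b<\sum_{i\le K+1}a_i$. The benchmark of [1, Lemma 3] is
$$h^{\rm upper}=\frac1\nu\Big[\sum_{i\le K}a_i\beta_i+\beta_{K+1}\Big(b-\sum_{i\le K}a_i\Big)\Big]<1 .$$
For a memory price $\theta>0$, let
$$\Lambda(\theta)=M\Big[\sum_ia_i\min\{\beta_i,\theta\}-\theta b\Big].$$
The miss rate of the benchmark is $M\nu(1-h^{\rm upper})=\Lambda(\beta_{K+1})$.

## III. Coded Overhearing With a Fixed Catalog

### A. The Limit of Plain Policies

We first record what is impossible without coding.

**Lemma 1.** *Let $\theta>0$, and let $\mathcal A$ be the set of items with $\beta_i>\theta$ and $\sqrt M\ge\max\{16/a_i,\,2/(\beta_is_i)\}$. Every plain policy satisfies*
$$\lambda\ge\Lambda(\theta)+\frac{\sqrt M}{48}\sum_{i\in\mathcal A}a_i\min\{\theta,\beta_i-\theta\}.$$

The proof is given in Appendix B.

### B. An Order-Optimal Policy

We use item $K+1$ as the only key. Let $f=(b-\sum_{i\le K}a_i)/a_{K+1}\in[0,1)$, and choose $\lfloor fM\rfloor$ users uniformly at random as *listeners*.

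**Single-key policy:**

1. When user $j$ misses the key, the base station draws $i$ uniformly from $\{0,\dots,K\}$. If $i\ge1$ and $j$ holds item $i$, it sends $W_{K+1}\oplus W_i$. All other packets are plain.
2. A user who wakes up for an item $i\le K$ waits for the next plain key packet (stage 1). It then retains the key and waits for $W_{K+1}\oplus W_i$ (stage 2). Once it obtains $W_i$, in this way or from a plain packet, the stages end and it keeps $W_i$ until its next request for it.
3. A listener who wakes up for the key waits for the next plain key packet. It keeps the key until its next request for it.

Nothing else is stored. To meet the capacity constraint, with a suitable probability $O(1/M)$ we decide at time zero to store nothing at all.

**Theorem 1.** *Fix the catalog and $0<b<\sum_ia_i$, and let $M\to\infty$. The single-key policy has hit ratio $h^{\rm upper}-O(1/M)$. If $\beta_1>\beta_{K+1}$, then*
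$$h^{\rm upper}-h^{\rm cod}=\Theta(M^{-1}),\qquad h^{\rm upper}-h^{\rm pl}=\Omega(M^{-1/2}).$$

The proof is given in Appendix C. The remaining loss is the wait for the next packet. That wait vanishes as the catalog grows, which exposes the two costs described in Section I-B.

## IV. Coded Overhearing With a Large Catalog

Let $\beta:(0,1]\to(0,\infty)$ be nonincreasing and integrable. Let $a:[0,1]\to[a_-,a_+]\subset(0,1)$ be piecewise continuous. We take
$$\beta_i=\beta(i/N),\qquad a_i=a(i/N),\qquad b=\gamma N,\qquad 0<\gamma<\int_0^1a .$$
These choices determine the $s_i$. Define the *caching threshold* $u^*\in(0,1)$ by $\int_0^{u^*}a=\gamma$, and put
$$\theta^*=\beta(u^*),\qquad \bar\nu=\int_0^1a\beta,\qquad \Delta(x)=\beta(u^*-x)-\beta(u^*+x).$$

We let $N\to\infty$ with $M$ fixed. Then $\nu/N\to\bar\nu$, and
$$\Lambda(\beta_{K+1}),\quad\Lambda(\theta^*),\quad M\sum_{i>u^*N}a_i\beta_i\quad\text{all equal}\quad MN\int_{u^*}^1a\beta+o(N).\tag{1}$$
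The positive constants $c,C,M_0$ below depend only on $\beta$, $a$ and $\gamma$.

### A. Upper Bounds on the Hit Ratio

An *idle period* of an item is a maximal interval in which all users are OFF for it. During an idle period, either some cache spends memory on the item, or the item is lost and must be fetched again. For $\beta_i\ge\theta$, define
$$\phi_i(\theta)=(1-a_i)^M-(1-a_i\beta_i/\theta)_+^M .$$

**Theorem 2.** *For every finite catalog and every $\theta>0$, every coded policy satisfies*
$$\lambda\ge\Lambda(\theta)+\theta\sum_{i:\,\beta_i>\theta}\phi_i(\theta).$$

In Appendix D, we prove this by ordering the items by their next request, as in Belady's rule [12]. Splitting the joint entropy of the caches along this order gives shares that behave like uncoded fractions of items.

The second bound measures the cost of keys.

**Lemma 2.** *There is $c>0$ such that, for every $M$,*
$$\liminf_{N\to\infty}\ \bar\nu\,(h^{\rm upper}-h^{\rm cod})\ge\frac cM\,\Delta\Big(\frac cM\Big).$$

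The proof is given in Appendix E. Caches close to the ideal placement learn almost nothing about popular items from the packets for unpopular ones, and yet they must keep learning.

### B. A Relaying Policy

We divide time into frames of length $\delta$ and set
$$g=\lfloor a_-M/8\rfloor,\qquad B=\int_0^1\beta,\qquad k=\Big\lceil\frac{24BN}{g\,a_-\beta(1)}\Big\rceil .$$
Items $1,\dots,n$ are *relayed*, items $n+1,\dots,n+k$ are *keys*, and the rest are not stored. The cutoff $n\le u^*N$ is chosen in Appendix F to fill the caches.

We first describe a *reference system*, in which certain copying jobs are carried out for free. It starts with all relayed items in all caches.

**Rule for a relayed item $i$.** Let $L_i=1/\theta^*-1/\beta_i$. At a frame boundary $t$, a user is *due* if it is ON at some time in $[t,t+2\delta)$. This is known at time $t$, because OFF periods are deterministic.

1. If the time until some user is ON exceeds $L_i$, all holders evict the item.
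2. Otherwise the due holders keep it. If there are holders but none is due, one uniformly chosen holder, the *keeper*, keeps it. All other holders evict it.
3. Let $\mathcal H$ be the set of remaining holders. If $\mathcal H\ne\emptyset$, each due user $m\notin\mathcal H$ receives a copy. This is a *job*.
4. A miss is answered plainly, and all users store the item. Nothing is evicted inside a frame.

A job has width $r=g$ if $|\mathcal H|\ge g$, and width $r=1$ otherwise. Draw $j\in\mathcal H$ uniformly. Let $S$ consist of $m$ and $r-1$ uniformly chosen members of $\mathcal H\setminus\{j\}$. The job has *type* $(j,S,m)$.

**Rule for a key.** Each key has its own uniformly random set of $\lfloor M/2\rfloor$ listeners. The other users never store it.

1. Each request by a non-listener receives an independent uniform label $r\in\{0,1,g\}$.
2. If $r=0$, the packet is plain. Every ON listener stores the key until its next request for it.
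3. If $r\ge1$, the requester is $j$, and at least $r$ listeners hold the key, draw a uniform set $S$ of $r$ holders. The request is a *slot* of width $r$ and type $(j,S)$.

All other misses are answered plainly and change no cache. We use the stationary version of this process.

**Relaying policy:** Follow the reference system, and carry out the jobs of each frame in the slots of that frame. The $l$-th slot of type $(j,S)$ serves the $l$-th job of type $(j,S,m)$, for every $m\in S$ that has one. If the key is $i_0$ and these jobs concern items $i_m$, the base station sends
$$X=W_{i_0}\oplus\bigoplus_m W_{i_m}.\tag{2}$$
User $j$ holds every $W_{i_m}$, so it recovers its request. Each served user $m$ holds the key and all the other summands, so it recovers $W_{i_m}$.

A frame *overflows* if some job is left unserved. At time zero and after an overflow, the policy runs a *recovery*. It empties all caches, answers all misses plainly, and lets every cache store every packet until it has all $N$ items. At the next boundary, the caches evict down to the current state of the reference system.

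Define
$$E_M=\frac{\theta^*}M\int_0^{u^*}\Big[(1-a(u))^M-\Big(1-\frac{a(u)\beta(u)}{\theta^*}\Big)_+^M\Big]du\ \le\ \frac{\theta^*}{M}(1-a_-)^M .$$

**Lemma 3.** *There are $C$ and $M_0$ such that, for $M\ge M_0$, relaying policies give*
$$\limsup_{N\to\infty}\ \bar\nu\,(h^{\rm upper}-h^{\rm cod})\le E_M+\frac CM\,\Delta\Big(\frac CM\Big).$$

The proof is given in Appendix F. A slot can serve order $M$ users, so a fraction $O(1/M)$ of the catalog provides enough keys.

### C. The Optimal Hit Ratio

**Theorem 3.** *Under the assumptions of this section, for every $M\ge M_0$, all limit points of $\bar\nu(h^{\rm upper}-h^{\rm cod})$ as $N\to\infty$ lie between*
$$\max\Big\{E_M,\ \frac cM\Delta\Big(\frac cM\Big)\Big\}\qquad\text{and}\qquad E_M+\frac CM\Delta\Big(\frac CM\Big).$$
*In particular:*

1. *If $\beta$ is constant near $u^*$, then for all sufficiently large $M$,*
$$\lim_{N\to\infty}h^{\rm cod}=\frac1{\bar\nu}\Big(\int_0^{u^*}a\beta-E_M\Big).$$
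2. *If $\beta$ is differentiable at $u^*$ and $\beta'(u^*)<0$, the limit points are $\Theta(M^{-2})$.*
3. *If $\beta$ jumps at $u^*$, the limit points are $\Theta(M^{-1})$.*

*In contrast, if $\beta(u)>\theta^*$ for some $u$, then $\liminf_N(h^{\rm upper}-h^{\rm pl})=\Omega(M^{-1/2})$.*

*Proof.* Theorem 2 at $\theta^*$, together with (1), gives the lower bound $E_M$. Lemmas 2 and 3 give the other two bounds. As $x\to0$, the function $\Delta(x)$ is eventually zero in case 1, is $\Theta(x)$ in case 2, and is $\Theta(1)$ in case 3. The last claim follows from Lemma 1 at $\theta^*$, whose condition on $M$ is uniform in $i$ because $\beta_is_i=(1-a_i)/a_i$. ∎

In case 1, storing coded symbols or parts of items therefore brings no further gain in the limit.

### D. Discussion on Implementation

The relaying policy establishes a limit and is not a practical design. The base station must learn of all requests, including hits. The number of slot types is exponential in $M$, so our analysis needs a catalog that is at least exponentially large in $M$. We have not optimized $M_0$. The single-key policy works for any catalog size and needs only the requester's cache list.

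## V. Evaluation

We evaluate the formulas for two profiles. Both have $s_i=1/\beta_i$, so $a\equiv1/2$.

**Example 1:** Let half of the items have $\beta=4$ and half have $\beta=1$, and let $\gamma=3/8$. Then $u^*=3/4$, $\theta^*=1$ and $\bar\nu=5/4$. For all sufficiently large $M$, Theorem 3 and Lemma 1 give
$$\lim_Nh^{\rm cod}=\frac9{10}-\frac{2}{5M2^M},\qquad \limsup_Nh^{\rm pl}\le\frac9{10}-\frac1{240\sqrt M}.$$

**Example 2:** The experiments of [1] use Zipf rates with exponent $0.8$ and a default ratio $b/N=0.05$. After a change of time unit, the profile is $\beta(u)=u^{-0.8}$, with $u^*=0.1$. In the large-catalog limit, $h^{\rm upper}=0.1^{0.2}\approx0.631$. The optimal coded gap is $\Theta(M^{-2})$, while every plain policy has gap $\Omega(M^{-1/2})$.

## VI. Conclusion

For caches with $h^{\rm upper}<1$, the square-root loss of event-driven overhearing comes from sending items uncoded. Coding the same responses reduces the loss to order $1/M$ for a fixed catalog. For large catalogs, what remains is the cost of idle periods and of keys. We determined this cost exactly when the profile is locally constant and $M$ is large, and up to constants at slopes and jumps. The optimum for small $M$, and for $b\ge\sum_ia_i$, remains open.

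## Appendix A: Preliminaries

**Information accounting.** Information quantities are computed over the items, with the requests and random numbers held fixed. Write $W_A=(W_i)_{i\in A}$. Since the items are independent, $I(W_i;Z\mid W_P)$ is nondecreasing in $P\not\ni i$. The chain rule then gives, for disjoint $A$ and $P$,
$$\sum_{i\in A}I(W_i;Z)\le\sum_{i\in A}I(W_i;Z\mid W_P)\le I(W_A;Z\mid W_P).\tag{3}$$

We write $\langle\cdot\rangle$ for a long-run time average of expectations. In the converses all averages are bounded, so we pass to a sequence of horizons along which they converge. This can only decrease $\lambda$.

Let $O_m(t)$ be the set of items for which user $m$ is ON. Define
$$z_{m,i}=I(W_i;Z_m),\qquad w_m=H(Z_m)-\sum_{i\in O_m}z_{m,i}.$$
By (3),
$$w_m\ge H(Z_m\mid W_{O_m})\ge\sum_{i\notin O_m}z_{m,i}.\tag{4}$$

Consider a request by $m$ for $i$ with packet $X$, which is empty for a hit. Its *excess* is $e=|X|-(1-z_{m,i})$, where cache contents are taken just before the request. Decodability gives
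$$|X|\ge H(X\mid Z_m)=1-z_{m,i}+H(X\mid Z_m,W_i),$$
and hence
$$e\ge H(X\mid Z_m,W_i)\ge0.\tag{5}$$

Let $\varepsilon$ be the total excess per unit time. Put $w=\langle\sum_mw_m\rangle$ and $x_i=\langle\sum_m\mathbf 1(i\in O_m)z_{m,i}\rangle$. Requests have stochastic intensity $\beta_i\mathbf 1(i\in O_m)$, and $z_{m,i}(t^-)$ is predictable. Therefore
$$\lambda=\varepsilon+\sum_i\beta_i(Ma_i-x_i),\qquad \sum_ix_i+w\le Mb.\tag{6}$$
Adding $\theta$ times the second relation to the first yields
$$\lambda\ge\Lambda(\theta)+\varepsilon+\theta w+\sum_{i:\,\beta_i>\theta}(\beta_i-\theta)(Ma_i-x_i).\tag{7}$$

**Idle periods.** Let $V$ be the time until some user is ON for item $i$. By independence,
$$\mathbb P[V>x]=(1-a_i-a_i\beta_ix)_+^M,\qquad x\ge0.$$
This probability is also the sum of $(\ell-x)_+$ over the idle lengths $\ell$, per unit time. Differentiating, idle periods longer than $x$ occur at rate
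$$\rho_i(x)=Ma_i\beta_i(1-a_i-a_i\beta_ix)_+^{M-1}.$$
Let $\psi_i(x)$ be the fraction of time covered by idle periods of length at most $x$. Then $\psi_i'(x)=-x\rho_i'(x)\le M^2a_i\beta_i$ almost everywhere. For $L=1/\theta-1/\beta_i\ge0$, the sum of $\min\{\ell,L\}$ per unit time is
$$\psi_i(L)+L\rho_i(L)=\mathbb P[0<V\le L]=\phi_i(\theta).\tag{8}$$

## Appendix B: Proof of Lemma 1

Define the *mismatch* of user $m$ for item $i$ as $z_{m,i}$ when it is OFF and $1-z_{m,i}$ when it is ON. Let $\mu_i$ be the average total mismatch for item $i$. By (4) and (7), every coded policy satisfies
$$\lambda\ge\Lambda(\theta)+\sum_{i:\,\beta_i>\theta}\min\{\theta,\beta_i-\theta\}\,\mu_i.\tag{9}$$

Consider a window $[t,t+3\tau]$ with $2\tau\le s_i$. A user *switches* if it wakes up for item $i$ in the middle third and stays ON until the window ends. The number $Y$ of switching users is binomial, with
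$$\mathbb EY\ge Ma_i\beta_i\tau e^{-2\beta_i\tau}.$$
Call the window *quiet* if no $z_{m,i}$ increases in it. A switching user is OFF in the first third and ON in the last. In a quiet window, its mismatch therefore integrates to at least $\tau$. Thus
$$3\mu_i\ge\langle Y\,\mathbf 1(\text{quiet})\rangle.\tag{10}$$

Now let the policy be plain, let $i\in\mathcal A$, and take $\tau=1/(\beta_i\sqrt M)$. Then $\mathbb EY\ge a_i\sqrt M/2\ge8$. By Chebyshev's inequality, $Y\ge a_i\sqrt M/4$ with probability at least $1/2$.

A window with no miss for item $i$ is quiet, and such misses have rate $\beta_i(Ma_i-x_i)\le\beta_i\mu_i$. If $\mu_i\le\sqrt M/12$, the average probability that a window is not quiet is at most $1/4$, and (10) gives $\mu_i\ge a_i\sqrt M/48$. If $\mu_i>\sqrt M/12$, the same bound is immediate. Substituting it into (9) completes the proof. ∎

## Appendix C: Proof of Theorem 1

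**Step 1: Achievability.** Fix $i\le K$ and $t\ge1$. Suppose that some user $m'$ has an entire ON period for item $i$ inside $[t-1,t]$. We claim that every user $m$ who is ON for $i$ throughout $[t-1,t]$ holds it at time $t$.

Indeed, the ON period of $m'$, including its final request, contains either a plain packet $W_i$ or a plain key packet followed by $W_{K+1}\oplus W_i$. Either one supplies $m$ as well.

Call $t$ *good* if both of the following hold:

- such a user $m'$ exists for every $i\le K$;
- at least $c'M$ non-listeners are ON for all of the items $1,\dots,K+1$ throughout $[t-1,t]$.

For a small constant $c'>0$, independence and the Chernoff bound show that $t$ is good with probability $1-e^{-\Omega(M)}$. At a good time, these non-listeners hold items $1,\dots,K$ and do not hold the key. Each of the $K+1$ kinds of key packet then has intensity at least $c''M$, where $c''=c'\beta_{K+1}/(K+1)$.

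Let $Q(t)$ count the users in a given stage for a given item $i$, or the listeners waiting for the key. Users join this group at long-run rate at most $Ma_i\beta_i$. All of them leave at the next packet of the appropriate kind. Hence
$$c''M\,\langle Q\,\mathbf 1(\text{good})\rangle\le Ma_i\beta_i .$$
Since $Q\le M$, it follows that $\langle Q\rangle=O(1)$.

Requests for items above $K+1$, together with key requests by non-listeners, have rate $\Lambda(\beta_{K+1})+O(1)$. Every other miss comes from a waiting user, so such misses have rate $O(1)$. Stage 2 adds $O(1)$ stored copies in total, so each cache has expected occupancy at most $b+O(1/M)$. The initial randomization removes this surplus and adds $O(1)$ to $\lambda$.

**Step 2: Converse.** Take $\theta=\beta_{K+1}<\beta_1$. Apply (10) to item 1 with $\tau=1/M$. A window with no requests at all is quiet, by data processing. By independence,
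$$3\mu_1\ge a_1\beta_1e^{-2\beta_1/M}\prod_{i}(1-3a_i\beta_i/M)^M\ \longrightarrow\ a_1\beta_1e^{-3\nu}>0 .$$
So (9) gives $\lambda\ge\Lambda(\beta_{K+1})+\Omega(1)$. Dividing by $M\nu$ proves the coded bound. The plain bound follows from Lemma 1. ∎

## Appendix D: Proof of Theorem 2

Fix a sample path and let $U=(Z_1,\dots,Z_M)$. At time $t$, order the items by their next request from any user. Let $P_i(t)$ be the set of items that precede $i$, and define
$$y_i(t)=I\big(W_i;U(t)\mid W_{P_i(t)}\big).$$
The order depends on the future, but we use it only pathwise. The shares $y_i$ have three properties.

**(a)** Just before user $m$ requests item $i$, we have $y_i\ge z_{m,i}$.

**(b)** Between requests, no share increases. At a request for item $j$ with packet $X$, every $i\ne j$ has $P_i(t)\subseteq P_i(t^-)$, and $U(t)$ is a function of $(U(t^-),X)$. So $y_i$ increases by at most
$$e_i=I\big(W_i;X\mid U(t^-),W_{P_i(t^-)}\big).$$
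Item $j$ is first in the order at $t^-$. The chain rule and (5) therefore give
$$\sum_{i\ne j}e_i=H(X\mid U(t^-),W_j)\le e .$$

**(c)** Let $D$ be the set of idle items. Every $O_m$ is contained in $D^c$. By the chain rule and (4),
$$\sum_{i\in D}y_i\le I(W_D;U\mid W_{D^c})\le\sum_mH(Z_m\mid W_{O_m})\le\sum_mw_m .$$

Now take an item with $\beta_i>\theta$, and put $L=1/\theta-1/\beta_i$, so that $\theta L<1$. Consider an idle period $[t_0,t_0+\ell)$. Let the next request for $i$ be made by user $m$ at time $t_1$, and put $z=z_{m,i}(t_1^-)$. Let $\bar e$ be the sum of the $e_i$ over $(t_0,t_1)$.

By (a) and (b), we have $y_i\ge(z-\bar e)_+$ throughout the idle period. The three numbers $1-z$, $\bar e$ and $(z-\bar e)_+$ sum to at least one. Hence
$$\theta L(1-z)+\bar e+\theta\int_{t_0}^{t_0+\ell}y_i\,dt\ \ge\ \theta\min\{L,\ell\}.$$

Sum this inequality over all such items and their idle periods, and take long-run averages. Boundary periods are negligible, and different idle periods have different next requests.

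- The first terms contribute at most $\sum_{\beta_i>\theta}(\beta_i-\theta)(Ma_i-x_i)$, because $\theta L\beta_i=\beta_i-\theta$.
- The second terms contribute at most $\varepsilon$, by (b).
- The third terms contribute at most $\theta w$, by (c).

By (8), the right sides contribute $\theta\sum_{\beta_i>\theta}\phi_i(\theta)$. The theorem now follows from (7). ∎

## Appendix E: Proof of Lemma 2

Write $\theta=\theta^*$ and $G=\{i:i\le u^*N\}$. Define
$$d=\sum_{i\in G}(Ma_i-x_i),\qquad \lambda_G=\sum_{i\in G}\beta_i(Ma_i-x_i),\qquad v_m=H(Z_m)-\sum_{i\in O_m\cap G}z_{m,i}.$$
By (3), $v_m\ge H(Z_m\mid W_{O_m\cap G})\ge H(Z_m\mid W_G)$. From (6) we get
$$v:=\Big\langle\sum_mv_m\Big\rangle=w+\sum_{i\notin G}x_i\le d+o(N),\tag{11}$$
$$\xi:=\lambda-M\sum_{i\notin G}a_i\beta_i=\varepsilon+\lambda_G-\sum_{i\notin G}\beta_ix_i.\tag{12}$$
All $o(N)$ terms are uniform over policies. By (1), it suffices to prove $\xi\ge cN\Delta(c/M)-o(N)$.

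The *gain* of user $m$ from a packet $X$ is $I(W_G;X\mid Z_m)$. Let $\Gamma$ be the total gain of all users per unit time.

**Step 1: Caches need a large gain.** Fix $t$ and $m$. Put $A=O_m(t)\cap G$ and
$$F(t')=I(W_{G\setminus A};Z_m(t')\mid W_A).$$
Then $F(t)\le v_m(t)$. The function $F$ increases only at packets, and each increase is at most the gain. By (3),
$$F(t+1/\theta)\ge\sum_{i\in(G\setminus A)\cap O_m(t+1/\theta)}z_{m,i}(t+1/\theta).$$
User $m$ is OFF for $i$ at $t$ and ON at $t+1/\theta$ with probability at least $a_i\beta_i\min\{s_i,1/\theta\}e^{-\beta_i/\theta}$. This is bounded away from zero for $i/N\in[u^*/2,u^*]$. The sum therefore has at least $c_1N$ terms in expectation, for some $c_1>0$ independent of $M$. Averaging over $t$ and summing over $m$ gives
$$\Gamma/\theta\ge c_1MN-d-v.\tag{13}$$

**Step 2: Packets supply a small gain.** Suppose that user $j$ misses item $i$. If $i\in G$, each user gains at most $|X|=e+1-z_{j,i}$. If $i\notin G$, decodability gives
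$$H(X\mid Z_m,W_G)\ge H(X\mid Z_m,Z_j,W_G)\ge H(W_i\mid Z_m,Z_j,W_G).$$
Since $|X|=1$, user $m$ then gains at most $I(W_i;Z_m,Z_j\mid W_G)$. By (3), these quantities sum over $i\notin G$ to at most $v_m+v_j$. Each such request has intensity at most $\theta$. Summing over $m$ and $j$ gives
$$\Gamma\le M(\varepsilon+\lambda_G)+2\theta Mv.\tag{14}$$

**Step 3: Deviation is costly.** By (12), $\varepsilon+\lambda_G\le\xi+\theta v$. Combining this with (11), (13) and (14) yields
$$\theta c_1N\le\xi+4\theta v+\theta d\le\xi+5\theta d+o(N).$$
Choose $c<\min\{u^*,1-u^*,c_1/20\}$ with $c\Delta(c)\le\theta c_1/2$. If $d<c_1N/10$, then $\xi\ge\theta c_1N/2-o(N)$, which suffices.

Otherwise $d\ge2cN$. Put $\beta^+=\beta(u^*-c/M)$ and $\beta^-=\beta(u^*+c/M)$. On each side of the threshold, at most $cN/M+1$ items have $|i/N-u^*|\le c/M$. Each contributes at most $M$ to $d$ or to $\sum_{i\notin G}x_i$. Using (11),
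$$\lambda_G\ge\theta d+(\beta^+-\theta)(d-cN)-o(N),$$
$$\sum_{i\notin G}\beta_ix_i\le\theta d-(\theta-\beta^-)(d-cN)+o(N).$$
So (12) gives $\xi\ge\Delta(c/M)(d-cN)-o(N)\ge cN\Delta(c/M)-o(N)$. ∎

## Appendix F: Proof of Lemma 3

Write $\theta=\theta^*$. Take $M$ large, fix $\delta\le1/(6M^2B)$, and let $N\to\infty$. There is a constant $C_1$, independent of $M$, with $k\le C_1N/M$. Let $\lambda_i$ and $R_i$ be the miss rate and the average number of copies of item $i$ in the reference system.

**Step 1: Relayed items.** The following invariant holds just before each boundary $t$: either nobody holds the item, or every user who is ON at some time in $[t,t+\delta)$ holds it.

To see this, consider the preceding frame. If $\mathcal H\ne\emptyset$, all due users held the item or received it. If $\mathcal H=\emptyset$, either a miss supplied everyone or nobody has it.

Consequently, when $\mathcal H\ne\emptyset$, every user who is ON during the frame belongs to $\mathcal H$. The recipient of a job is OFF throughout the frame and wakes up in the next one.

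The process regenerates at boundaries where all users are ON and hold the item. From any state, this happens within bounded time with probability bounded away from zero. For example, let all users wake up, and let one of them request and wake up again while the others stay ON. Hence $\lambda_i$ and $R_i$ exist.

Between two misses all copies are evicted, which requires an idle period longer than $L_i$. Thus $\lambda_i\le\rho_i(L_i)$.

An OFF user can hold the item for three reasons.

- It is due. It then has a request or a wake-up in $[t,t+2\delta)$. This accounts for at most $4M\delta a_i\beta_i$ copies on average.
- A miss occurred in the frame. This accounts for at most $M^2\delta a_i\beta_i$ copies.
- It is the keeper. The frame then lies in an idle period, and the item survived the first boundary of that period. So the period has length at most $L_i+\delta$. This accounts for at most $\psi_i(L_i+\delta)\le\psi_i(L_i)+M^2\delta a_i\beta_i$ copies.

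ON users hold $Ma_i-\lambda_i/\beta_i$ copies on average. Therefore
$$Ma_i-\lambda_i/\beta_i\le R_i\le Ma_i-\lambda_i/\beta_i+\psi_i(L_i)+6M^2\delta a_i\beta_i.\tag{15}$$
Since $1-\theta/\beta_i=\theta L_i$, equation (8) gives
$$\lambda_i+\theta R_i\le\theta Ma_i+\theta\phi_i(\theta)+6\theta M^2\delta a_i\beta_i.\tag{16}$$

**Step 2: Keys.** Fix a key $i$, a time $t$ and a non-listener $j$. At least $g$ listeners hold the key at time $t$ if both of the following occur in $[t-1/\beta_i,t)$:

- at least $g$ listeners are ON throughout;
- some non-listener other than $j$ makes a request with label $0$.

Each listener is ON throughout with probability $a_i\exp(-1)>a_i/3$. Each non-listener makes such a request with probability at least $a_i/6$. For large $M$, the joint event therefore has probability at least $1/2$. It is independent of the requests of $j$.

Hence $R_i\ge g/2$, and the key supplies at least $M\delta a_i\beta_i/12$ slots of each width per frame in expectation.

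Keys and unstored items are never held by OFF users. For them,
$$\lambda_i+\theta R_i=Ma_i\beta_i+(\theta-\beta_i)R_i\le Ma_i\min\{\beta_i,\theta\}+M|\beta_i-\theta|.\tag{17}$$
The last term can be omitted for unstored items with $i>u^*N$.

**Step 3: Choice of the cutoff.** Let $R(n)=\sum_iR_i$ when the cutoff is $n$, and let $b'=M(\gamma N-\sqrt N)$. Put
$$C=(3+C_1)/a_-,\qquad n_0=\lceil(u^*-C/M)N\rceil,\qquad n_1=\lfloor u^*N\rfloor .$$
We take $M$ so large that $C/M<\min\{u^*/2,1-u^*\}$.

For relayed items, $\lambda_i/\beta_i\le Ma_i(1-a_i)^{M-1}\le1$. Also $kg/2\ge12N$. So (15) gives
$$R(n_1)\ge M\gamma N+11N-o(N)>b'.$$
Using $\psi_i\le1$ and $\nu\le BN$, it also gives
$$R(n_0)\le M\sum_{i\le n_0}a_i+2N+Mk\le M\gamma N-N+o(N)<b'.$$
Increasing $n$ by one changes the roles of two items, so it changes $R(n)$ by at most $2M$. We can therefore choose $n\in[n_0,n_1]$ with
$$b'-2M\le R(n)\le b'.\tag{18}$$

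**Step 4: Overflows are rare.** A job requires a wake-up in the next frame. The expected number of jobs of width $g$ in a frame is thus at most $M\delta BN$.

A job of width $1$ also requires that fewer than $g$ of the other users are ON at the boundary. This event is independent of the wake-up. By the Chernoff bound, it has probability at most $1/g$ for large $M$. So at most $M\delta BN/g$ such jobs are expected.

For $r\in\{1,g\}$, there are $T_r=M\binom{M-1}r$ slot types and $rT_r$ job types of width $r$. The law of the reference system is invariant under permutations of the users. Put $\chi_r=M\delta B/(gT_r)$. Each job type of width $r$ then has mean count at most $\chi_rN$ in a frame. By Step 2 and the choice of $k$, each slot type of width $r$ has mean count at least $2\chi_rN$.

Items evolve independently in the reference system. A relayed item contributes at most one job of a given type. The contribution of a key to a slot type is dominated by a Poisson variable with mean $\delta\beta(u^*/2)$. Every count therefore has variance $O(N)$.

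The number of types does not depend on $N$. By Chebyshev's inequality and a union bound, each frame overflows with probability $O(1/N)$, uniformly over frames.

**Step 5: The actual policy.** Outside recoveries, the actual caches hold subsets of the reference contents. They have the same misses, because job recipients are OFF throughout the frame.

A recovery causes $N$ misses and lasts until every item has been requested. Given the past, its expected duration is at most
$$\max_is_i+\frac{1+\ln N}{\beta(1)}+\delta=O(\log N).$$
By Step 4, recoveries add $O(1)$ to the miss rate and $O(\log N)$ to the average occupancy of each cache. By (18) and symmetry, the policy is feasible for large $N$.

Finally, sum (16) and (17) over all items and use (18). The items for which the last term of (17) is needed all satisfy $|i/N-u^*|\le C/M$. Hence
$$\lambda\le\Lambda(\theta)+\theta\sum_{i\le u^*N}\phi_i(\theta)+CN\Delta(C/M)+6\theta M^2\delta BN+o(N).$$
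Divide by $MN$, apply (1), and let first $N\to\infty$ and then $\delta\to0$. ∎
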